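\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,geometry,natbib,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QTT}{\mathrm{QTT}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\GMD}{\mathrm{GMD}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\agg}{\mathrm{agg}}

\title{\textbf{Distributional Difference-in-Differences:}\\
Which Pooled Quantile Effects Can the Cohort Effects Produce?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a staggered design, an overall quantile treatment effect on the treated (QTT) can be formed by averaging cohort QTTs or by inverting pooled distributions. Hounyo (2026) bounds the gap between the two at one quantile, varying the treated and untreated distributions separately. We determine the whole set of gap curves that given cohort QTT curves allow. For arbitrary distributions with finite means, the pooled QTT curve is an order-preserving interleaving of the cohort QTT curves, and every such interleaving is a limit of pooled QTT curves. The representation has no remainder and needs no densities, and the set it describes need not be convex. We also derive the sharp interval at a fixed quantile given the cohort QTT curves and any finite table of cohort quantiles. With the quantiles that Hounyo retains, this interval is nested in his, can be arbitrarily narrower, and recovers his when the curves are left free. Consequences include sharp bounds on tail means and closed-form sharp bounds on the effect on pooled inequality.
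\end{abstract}

\section{Introduction}
\label{sec:intro}

A staggered difference-in-differences (DiD) analysis of distributions ends with one QTT curve for each adoption cohort. These curves usually have to be condensed into one. Fix an event time and positive cohort weights $\omega_g$ that sum to one. Let $F_{g,d}$ and $q_{g,d}$ be the CDF and quantile function of cohort $g$ in state $d\in\{0,1\}$, and let $\delta_g=q_{g,1}-q_{g,0}$ be its QTT curve. The two standard summaries are
\begin{align*}
\QTT_{\avg}(\tau)&=\sum_g\omega_g\delta_g(\tau),\\
\QTT_{\mix}(\tau)&=\Big(\sum_g\omega_gF_{g,1}\Big)^{-1}(\tau)-\Big(\sum_g\omega_gF_{g,0}\Big)^{-1}(\tau).
\end{align*}
We study their gap $\Delta_{\agg}=\QTT_{\avg}-\QTT_{\mix}$.

The main theorem of \citet[Proposition~1]{hounyo2026} fixes $\tau$, the weights and the cohort $\tau$-quantiles. It gives the sharp interval
\begin{equation}
-\{L_0(\tau)+R_1(\tau)\}\le\Delta_{\agg}(\tau)\le R_0(\tau)+L_1(\tau),
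\label{eq:hounyo}
\end{equation}
where $L_d$ and $R_d$ are the distances from the weighted mean of the $q_{g,d}(\tau)$ to their minimum and maximum. The endpoints are approached by distorting the two states separately, which changes the cohort effects at every other quantile. The interval can therefore be far wider than the cohort effects permit. In Hounyo's own calibration, two equally weighted Gaussian cohorts have untreated means $-2$ and $2$ and constant effects $0$ and $2$. There \eqref{eq:hounyo} is $[-5,5]$, but no distributions with those effects have a gap outside $[-1,1]$. The interval also does not say which values of the gap can occur together at different quantiles.

Our main theorem answers both questions by describing every gap curve that the cohort QTT curves allow. Call $u=(u_g)_g$ a \emph{rank path} if each $u_g:[0,1]\to[0,1]$ is nondecreasing and $\sum_g\omega_gu_g(\tau)=\tau$. Proposition~\ref{prop:curve} shows that, for any cohort distributions with finite means, there is a single rank path with
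\begin{equation}
\boxed{\;\QTT_{\mix}(\tau)=\sum_g\omega_g\,u_g'(\tau)\,\delta_g\{u_g(\tau)\}\quad\text{for almost every }\tau.\;}
\label{eq:intro}
\end{equation}
Conversely, the right side of \eqref{eq:intro}, for any rank path, is an $L^1$ limit of mixture QTT curves with the same cohort QTT curves. Pooling thus acts like a riffle shuffle. It may interleave and blend the cohort effects in any proportions, but it must use all of them and keep each cohort's effects in their original order.

Proposition~\ref{prop:point} returns to a fixed quantile. It gives the sharp interval when the cohort QTT curves and any finite table of cohort quantiles are retained. If the table consists of the $\tau$-quantiles, the interval lies inside \eqref{eq:hounyo}, and the union of these intervals over all QTT curves has \eqref{eq:hounyo} as its closure. Corollary~\ref{cor:functionals} turns the curve theorem into sharp bounds on tail means and on Gini's mean difference. It also shows that a common location shift is the only pattern of cohort effects that forces the two summaries to agree.

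The closest earlier work, besides \citet{hounyo2026}, concerns infinitesimal changes. \citet[Proposition~1]{firpo2009} write an unconditional quantile partial effect as a density-weighted average of conditional effects at matched ranks; see also \citet{cox2007} and \citet{alejo2023}. In analysis, the corresponding object is the directional derivative of the increasing rearrangement \citep{mossino1981}. Our converse rests on a version of this derivative formula. For a finite effect, integrating the formula between the two states gives only an average of expressions like \eqref{eq:intro} over many rank paths. The new step is that one path suffices. This is a strictly stronger statement, because the set of interleavings need not be convex. We know of no earlier characterization of this set.

Section~\ref{sec:setup} fixes notation and scope. Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} evaluates them in two-cohort designs. All proofs are in the Appendix.

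\section{Setup and First-Stage Scope}
\label{sec:setup}

Let $\mathcal G$ be the finite set of cohorts with positive weight at event time $e$, and assume $|\mathcal G|\ge2$. For $g\in\mathcal G$, $F_{g,1}$ and $F_{g,0}$ are the CDFs of the cohort's treated and untreated potential outcomes at date $g+e$. We suppress $e$ throughout. Quantile functions are left-continuous inverses, so $q_{g,d}(r)\le y$ if and only if $r\le F_{g,d}(y)$. We write $q_d^{\mix}$ for the quantile function of $\sum_g\omega_gF_{g,d}$.

A \emph{family} is a collection $(F_{g,d})_{g,d}$. It is \emph{regular} if every CDF is continuous and strictly increasing on $\R$. This is the class over which \eqref{eq:hounyo} is sharp. The weights are fixed, and $\delta=(\delta_g)_g$ always denotes the QTT curves of some family. A set is \emph{sharp} for a quantity, given some retained information, if it is the closure of the values that the quantity takes over the families consistent with that information.

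\paragraph{First-stage routes.}
The results do not depend on how $F_{g,0}$ was identified. Changes-in-changes \citep{athey2006} and dependence-based constructions \citep{callaway2018} are two possibilities, applied cohort by cohort as in \citet{callaway2021}. If every CDF is at hand, the gap can simply be computed. Like \eqref{eq:hounyo}, our bounds describe what can be concluded from less. Examples are a study that reports only cohort QTT curves and some quantiles, or a target population that shares the cohort effects but has different untreated distributions. All statements concern population quantities.

\section{Staggered Adoption, Rank Paths, and Sharp Aggregation Bounds}
\label{sec:main}

\subsection{Rank paths and the set of gap curves}

Let $\mathcal R$ be the set of rank paths. Each coordinate of $u\in\mathcal R$ is Lipschitz with constant $1/\omega_g$ and satisfies $u_g(0)=0$ and $u_g(1)=1$. The numbers $p_g(\tau)=\omega_gu_g'(\tau)$ form a probability vector for almost every $\tau$. For integrable curves $\delta_g$, define
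\[
D_g(r)=\int_0^r\delta_g,\qquad
\theta_u(\tau)=\sum_gp_g(\tau)\,\delta_g\{u_g(\tau)\},\qquad
\mathcal S(\delta)=\{\theta_u:u\in\mathcal R\}\subset L^1(0,1),
\]
where terms with $p_g(\tau)=0$ are read as zero. The diagonal path $u_g(\tau)=\tau$ gives $\theta_u=\QTT_{\avg}$.

\paragraph{Reading the main proposition.}
Part (i) is the representation. Parts (ii) and (iii) say that it is the only restriction on the curve, up to closure. Part (iv) explains why the answer cannot be written as a list of linear or convex inequalities.

\begin{proposition}[Sharp set of aggregation-gap curves]
\label{prop:curve}
Let $\delta$ be the QTT curves of a family with finite means.
\begin{enumerate}[label=(\roman*)]
\item For every family with finite means and QTT curves $\delta$, there is $u\in\mathcal R$ such that
\begin{equation}
\int_0^\tau\QTT_{\mix}=\sum_g\omega_gD_g\{u_g(\tau)\}\qquad\text{for all }\tau\in[0,1].
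\label{eq:integrated}
\end{equation}
Equivalently, $\QTT_{\mix}=\theta_u$ almost everywhere. Atoms and gaps in the supports are allowed.
\item For every $u\in\mathcal R$, there are families with finite means and QTT curves exactly $\delta$ whose mixture QTT curves converge to $\theta_u$ in $L^1(0,1)$. They can be taken regular if some regular family with finite means has QTT curves $\delta$.
\item $\mathcal S(\delta)$ is closed in $L^1(0,1)$. Hence, given $\delta$, the sharp set for the curve $\Delta_{\agg}$ is
\[
\{\QTT_{\avg}-\theta_u:u\in\mathcal R\}.
\]
\item $\mathcal S(\delta)$ need not be convex, even for two cohorts with affine QTT curves.
\end{enumerate}
\end{proposition}

Part (i) splits the gap exactly into a reweighting term and a reranking term:
\begin{equation}
\Delta_{\agg}(\tau)=\sum_g\{\omega_g-p_g(\tau)\}\,\delta_g(\tau)
+\sum_gp_g(\tau)\big[\delta_g(\tau)-\delta_g\{u_g(\tau)\}\big]\quad\text{a.e.}
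\label{eq:split}
\end{equation}
This is a global counterpart of the density-tilt expansion in \citet[Proposition~1(iii)]{hounyo2026}. That expansion uses one tilt for each state, requires differentiable densities, and has a remainder that is quadratic in the spread of cohort quantiles. In \eqref{eq:split}, one set of weights serves both states and there is no remainder. The weights also obey the adding-up condition $\int_0^1p_g=\omega_g$, so a cohort that is overweighted at some quantiles must be underweighted at others.

The path in part (i) need not be unique, and it is generally not the path of matched ranks in either state. The proof builds it by merging one cohort at a time and solving a monotone scalar equation. The closure in part (iii) is needed. A mixture QTT is a difference of monotone functions, whereas $\theta_u$ can have unbounded local variation.

\subsection{The sharp interval at a fixed quantile}

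An $L^1$ statement does not control a single quantile, and Proposition~\ref{prop:curve} does not hold the cohort quantiles fixed. We now address both points. In this subsection families are regular and no moments are required.

Fix a regular family and a finite, possibly empty, set $\mathcal T\subset(0,1)$. Let $\mathcal F(\delta,\mathcal T)$ be the class of regular families that have its QTT curves $\delta$ and its quantiles $q_{g,d}(s)$, $s\in\mathcal T$. Write $V_g^+(r,r')$ and $V_g^-(r,r')$ for the positive and negative variation of $\delta_g$ on $[r,r']$. A fall in $\delta_g$ forces a rise in $q_{g,0}$, and a rise in $\delta_g$ forces a rise in $q_{g,1}$. This yields a lower bound for $q_{g,0}$ and an upper bound for $q_{g,1}$:
\[
\underline q_g(r)=\max_{s\in\mathcal T,\,s\le r}\{q_{g,0}(s)+V_g^-(s,r)\},\qquad
\overline q_g(r)=\min_{s\in\mathcal T,\,s\ge r}\{q_{g,1}(s)-V_g^+(r,s)\}.
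\]
We use $\max\varnothing=-\infty$ and $\min\varnothing=+\infty$. Let
\[
W(\tau)=\Big\{w\in(0,1)^{\mathcal G}:\sum_g\omega_gw_g=\tau\Big\},
\]
and for $v^0,v^1\in W(\tau)$ put
\[
\Lambda(v^0,v^1)=\min\Big\{\min_g\overline q_g(v_g^1)-\max_g\underline q_g(v_g^0),\;
\min_{g:\,v_g^1\le v_g^0}\big[\delta_g(v_g^1)-V_g^-(v_g^1,v_g^0)\big]\Big\}.
\]
Define $\overline\theta(\tau)=\sup_{v^0,v^1\in W(\tau)}\Lambda(v^0,v^1)$. Define $\underline\theta(\tau)$ as minus the same quantity computed with the two state labels exchanged.

\begin{proposition}[Sharp intervals given cohort effects and cohort quantiles]
\label{prop:point}
Fix $\tau\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item Over $\mathcal F(\delta,\mathcal T)$, the values of $\QTT_{\mix}(\tau)$ form an interval with infimum $\underline\theta(\tau)$ and supremum $\overline\theta(\tau)$, possibly infinite. The sharp bounds on the gap are therefore
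\begin{equation}
\QTT_{\avg}(\tau)-\overline\theta(\tau)\le\Delta_{\agg}(\tau)\le\QTT_{\avg}(\tau)-\underline\theta(\tau).
\label{eq:newinterval}
\end{equation}
\item If $\mathcal T=\{\tau\}$, then $\overline\theta(\tau)=\sup_{w\in W(\tau)}\Lambda^\star(w)$, where
\begin{equation}
\Lambda^\star(w)=\min\Big\{\max_g\delta_g(w_g),\;
\min_{g:\,w_g<\tau}\overline q_g(w_g)-\max_{g:\,w_g>\tau}\underline q_g(w_g)\Big\}.
\label{eq:lambdastar}
\end{equation}
The interval \eqref{eq:newinterval} is then contained in \eqref{eq:hounyo}. Its union over all QTT curves compatible with the given $\tau$-quantiles has closure \eqref{eq:hounyo}.
\item Let $\mathcal T=\varnothing$ and $0<\tau_1<\dots<\tau_k<1$. The sharp joint region for $(\QTT_{\mix}(\tau_j))_{j\le k}$ is the closure of
\begin{equation}
\bigcup\;\prod_{j=1}^k\Big[\min_g\delta_g(w_g^j),\ \max_g\delta_g(w_g^j)\Big],
\label{eq:joint}
\end{equation}
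where the union is over $w^j\in W(\tau_j)$ with $w_g^1<\dots<w_g^k$ for every $g$. In particular,
\[
\underline\theta(\tau)=\min_g\inf_{r\in I_g(\tau)}\delta_g(r),\qquad
\overline\theta(\tau)=\max_g\sup_{r\in I_g(\tau)}\delta_g(r),
\]
with $I_g(\tau)=\{r\in(0,1):\omega_gr<\tau,\ \omega_g(1-r)<1-\tau\}$.
\end{enumerate}
\end{proposition}

The two entries of \eqref{eq:lambdastar} are two separate limits on the pooled effect. The first says that some cohort must actually have an effect that large. The second says that the cohort quantiles must be spread widely enough for the pooled quantile to reach the rank where that effect occurs. Hounyo's endpoint results from dropping the first entry and the variation terms in the second.

Part (iii) also settles when the sign of the pooled effect follows from the cohort effects alone. We have $\QTT_{\mix}(\tau)\ge0$ for every regular family with curves $\delta$ if and only if $\delta_g\ge0$ on $I_g(\tau)$ for every $g$.

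\subsection{Tail means, inequality, and forced agreement}

For an integrable random variable $Z$ with quantile function $Q$, Gini's mean difference is
\[
\GMD(Z)=\E|Z-Z'|=2\int_0^1(2\tau-1)Q(\tau)\,d\tau,
\]
where $Z'$ is an independent copy. The effect of treatment on this measure is $\Gamma_g=2\int_0^1(2\tau-1)\delta_g$ in cohort $g$ and $\Gamma_{\mix}=2\int_0^1(2\tau-1)\QTT_{\mix}$ in the pooled population. Write $\ATT_g=D_g(1)$ for the cohort's average effect.

Let $\hat D_g$ be the least concave majorant of $D_g$ on $[0,1]$, and let $\check D_g$ be its greatest convex minorant. Draw a cohort $G$ with probabilities $\omega_g$ and an independent uniform rank $U$. Set $\hat Z=\hat D_G'(U)$ and $\check Z=\check D_G'(U)$.

\begin{corollary}[Sharp bounds on summaries of the pooled curve]
\label{cor:functionals}
Consider all families with finite means and QTT curves $\delta$.
\begin{enumerate}[label=(\roman*)]
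\item For $0\le a<b\le1$, the sharp set for $\int_a^b\QTT_{\mix}$ is the compact interval
\[
\Big\{\sum_g\omega_g\int_{w_g}^{w_g'}\delta_g:\ 0\le w_g\le w_g'\le1,\ \sum_g\omega_gw_g=a,\ \sum_g\omega_gw_g'=b\Big\}.
\]
\item The sharp interval for $\Gamma_{\mix}$ is
\begin{equation}
4\sum_g\omega_g^2\int_0^1(\hat D_g-D_g)-\GMD(\hat Z)
\;\le\;\Gamma_{\mix}\;\le\;
\GMD(\check Z)-4\sum_g\omega_g^2\int_0^1(D_g-\check D_g).
\label{eq:gini}
\end{equation}
If every $\delta_g$ is nondecreasing, the lower endpoint is
\[
\sum_g\omega_g^2\Gamma_g-\sum_{g,h}\omega_g\omega_h|\ATT_g-\ATT_h|.
\]
\item The gap vanishes almost everywhere for all of these families if and only if all $\delta_g$ equal one common constant almost everywhere.
\end{enumerate}
\end{corollary}

Part (ii) gives an exact condition for an inequality reversal. When treatment spreads out every cohort, it can still lower pooled inequality if and only if $\sum_g\omega_g^2\Gamma_g<\sum_{g,h}\omega_g\omega_h|\ATT_g-\ATT_h|$. Once Proposition~\ref{prop:curve} is available, optimizing over paths is a continuous version of scheduling chains of jobs on one machine. The optimal path in our proof is the greedy rule of \citet{horn1972} and \citet{sidney1975}. The ``if'' half of part (iii) is in \citet[Proposition~1(vi)]{hounyo2026}.

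Table~\ref{tab:antecedents} places these results next to their nearest antecedents.

\begin{table}[t]
\centering
\caption{Nearest antecedents and what is added here}
\label{tab:antecedents}
\small
\begin{tabular}{p{3.1cm}p{5.0cm}p{5.2cm}}
\toprule
Work & Result & Added here\\
\midrule
\citet{hounyo2026} & Sharp interval given cohort $\tau$-quantiles; local density-tilt expansion & Sharp set of whole curves; nested sharp interval; exact decomposition\\
\addlinespace
\citet{firpo2009}; \citet{alejo2023} & Matched-rank formula for infinitesimal changes & One rank path represents a finite change, without densities\\
\addlinespace
\citet{cambanis1976} & Comonotone coupling minimizes convex costs, which implies $\int\varphi(\QTT_{\mix})\le\sum_g\omega_g\int\varphi(\delta_g)$ for convex $\varphi$ & The order constraint that these inequalities omit, and a converse\\
\addlinespace
\citet{lichtendahl2013} & Averaged quantiles and averaged CDFs have equal means and ordered variances & Contrasts between two states at given cohort effects\\
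\bottomrule
\end{tabular}
\end{table}

\section{Nonlinear Aggregation in Two-Cohort Designs}
\label{sec:examples}

Both designs have two equally weighted cohorts, and all calculations are exact.

\subsection{Constant effects}

Let the effects be $0$ and $2$. Proposition~\ref{prop:point}(iii) confines $\QTT_{\mix}(\tau)$ to $[0,2]$. Evaluating \eqref{eq:lambdastar} at $w=(\tau,\tau)$, with the state labels in either order, shows that both endpoints remain sharp for any cohort $\tau$-quantiles. The sharp interval for the gap is thus $[-1,1]$.

If the untreated $\tau$-quantiles are $-H/2$ and $H/2$ with $H\ge0$, then \eqref{eq:hounyo} is $[-H-1,H+1]$. The ratio of the two widths tends to zero as $H$ grows. Hounyo's calibration has $H=4$, and he reports gaps of about $1$, $0$ and $-1$ at $\tau=.2,.5,.8$. That example therefore nearly exhausts what its cohort effects allow.

\subsection{A common increasing effect}

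Let $\delta_1(r)=\delta_2(r)=\alpha+\beta(r-\tfrac12)$ with $\beta>0$, and let the untreated medians be $0$ and $H>0$. Take $\tau=\tfrac12$ and $\mathcal T=\{\tfrac12\}$. For $0<z<\tfrac12$,
\[
\Lambda^\star(\tfrac12+z,\tfrac12-z)=\alpha+\min\{\beta z,\,H-\beta z\},
\]
and every other $w\in W(\tfrac12)$ gives at most $\alpha$. Hence $\overline\theta=\alpha+\min\{\beta,H\}/2$. Exchanging the states gives $\underline\theta=\alpha-\min\{\beta,H\}/2$. The three information sets compare as follows.
\begin{center}
\begin{tabular}{lc}
\toprule
Retained information & Sharp bound on $|\Delta_{\agg}(\tfrac12)|$\\
\midrule
Cohort medians, by \eqref{eq:hounyo} & $H$\\
Cohort QTT curves & $\beta/2$\\
Both & $\min\{\beta,H\}/2$\\
\bottomrule
\end{tabular}
\end{center}
When $H<\beta$, the last bound is strictly smaller than both of the others. Proposition~\ref{prop:point}(ii) is therefore more than the intersection of two separate bounds.

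The set of curves is also explicit. Rank paths have the form $u=(\tau+x(\tau),\tau-x(\tau))$ with $|x'|\le1$ and $x(0)=x(1)=0$. Substitution gives $\QTT_{\avg}-\theta_u=-\beta xx'$. So, given the QTT curves alone, $\Delta\in L^1$ belongs to the sharp set if and only if
\[
\tau\longmapsto\Big(-\frac2\beta\int_0^\tau\Delta\Big)^{1/2}
\]
is real, $1$-Lipschitz and zero at $\tau=1$. Each cohort has $\Gamma_g=\beta/3$, and \eqref{eq:gini} gives $\Gamma_{\mix}\in[\beta/6,\beta/3]$. Pooling can halve the inequality effect even though the cohorts have identical QTT curves.

\section{Conclusion}
\label{sec:conclusion}

The cohort QTT curves restrict the pooled QTT curve in exactly one way, up to closure: the pooled curve must be an order-preserving interleaving of them. This determines the sharp set of aggregation-gap curves and sharp bounds on tail means and inequality. At a fixed quantile, adding the curves to the cohort quantiles gives a sharp interval inside that of \citet{hounyo2026}. We have not characterized the set of whole curves when cohort quantiles are also held fixed, and we do not treat sampling error.

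\appendix
\section*{Supplementary Appendix}

\section{Proofs of the Formal Results}

We first record three facts about rank paths. Each $u_g$ is nondecreasing and absolutely continuous, so $\int_0^\tau h(u_g)u_g'=\int_0^{u_g(\tau)}h$ for every integrable Borel function $h$. Consequently
\begin{align}
\Theta_u(\tau)\equiv\int_0^\tau\theta_u&=\sum_g\omega_gD_g\{u_g(\tau)\},\label{eq:Theta}\\
\int_0^1(|\theta_u|-K)_+&\le\sum_g\omega_g\int_0^1(|\delta_g|-K)_+\qquad(K\ge0),\label{eq:UI}
\end{align}
where the second line also uses Jensen's inequality with weights $p_g(\tau)$. The right side of \eqref{eq:UI} does not depend on $u$ and vanishes as $K\to\infty$. Thus $\mathcal S(\delta)$ is uniformly integrable. Finally, \eqref{eq:UI} with $K=0$ shows that the linear map $\delta\mapsto\theta_u$ is a contraction from the norm $\sum_g\omega_g\|\delta_g\|_1$ to $L^1$, for every $u$.

\subsection{Merging two populations}

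Let $\mu$ be a measure on $\R$ with mass $m\in(0,\infty)$ and finite first moment. Write $F_\mu(y)=\mu(-\infty,y]$ and $F_\mu^{-1}(s)=\inf\{y:F_\mu(y)\ge s\}$. For $0\le r\le m$, define $J_\mu(r)=\int_0^rF_\mu^{-1}$. Since $F_\mu^{-1}(s)=\int_\R[1\{F_\mu(y)<s\}-1\{y<0\}]\,dy$, Fubini's theorem gives
\begin{equation}
J_\mu(r)=\int_\R\big[\{r-F_\mu(y)\}_+-r\,1\{y<0\}\big]\,dy.
\label{eq:J}
\end{equation}

\begin{lemma}
\label{lem:merge}
Let $\mu_0,\mu_1$ have mass $m>0$ and let $\nu_0,\nu_1$ have mass $n>0$, all with finite first moments. There are nondecreasing functions $r:[0,m+n]\to[0,m]$ and $v:[0,m+n]\to[0,n]$ such that, for every $s$, we have $r(s)+v(s)=s$ and
\begin{equation}
(J_{\mu_1+\nu_1}-J_{\mu_0+\nu_0})(s)=(J_{\mu_1}-J_{\mu_0})\{r(s)\}+(J_{\nu_1}-J_{\nu_0})\{v(s)\}.
\label{eq:merge}
\end{equation}
\end{lemma}

\begin{proof}
On the rectangle $[0,m]\times[0,n]$, define the excess in state $d$ by
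\[
E_d(r,v)=J_{\mu_d}(r)+J_{\nu_d}(v)-J_{\mu_d+\nu_d}(r+v).
\]
Equation \eqref{eq:merge} says that $E_0=E_1$ at $(r(s),v(s))$. We must find a monotone curve on which this holds.

\emph{Step 1: a signed version of the excess.}
For real $a$ and $b$,
\[
a_++b_+-(a+b)_+=\min\{a_+,(-b)_+\}+\min\{(-a)_+,b_+\}.
\]
Apply this in \eqref{eq:J} with $a=r-F_{\mu_d}(y)$ and $b=v-F_{\nu_d}(y)$. It gives $E_d=P_d+N_d$, where
\begin{align*}
P_d(r,v)&=\int_\R\min\big[\{r-F_{\mu_d}(y)\}_+,\{F_{\nu_d}(y)-v\}_+\big]\,dy,\\
N_d(r,v)&=\int_\R\min\big[\{F_{\mu_d}(y)-r\}_+,\{v-F_{\nu_d}(y)\}_+\big]\,dy.
\end{align*}
The integrands are dominated by $\min(m-F_{\mu_d},F_{\nu_d})$ and $\min(F_{\mu_d},n-F_{\nu_d})$. These are integrable because first moments are finite. So $P_d$ and $N_d$ are finite and continuous.

They cannot both be positive. If $P_d>0$, some $y$ has $F_{\mu_d}(y)<r$ and $F_{\nu_d}(y)>v$. If $N_d>0$, some $y'$ has $F_{\mu_d}(y')>r$ and $F_{\nu_d}(y')<v$. Together these would give both $y<y'$ and $y'<y$. Hence
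\[
E_d=|P_d-N_d|.
\]

\emph{Step 2: a monotone equation.}
Put $\Psi=(P_0-N_0)+(P_1-N_1)$. By Step 1, $\Psi=0$ implies $E_0=E_1$. The integral formulas show that $\Psi$ is continuous, nondecreasing in $r$ and nonincreasing in $v$. If $r=0$ or $v=n$, then $P_0=P_1=0$ and $\Psi\le0$. If $r=m$ or $v=0$, then $N_0=N_1=0$ and $\Psi\ge0$.

Fix $s$. The point $(r,s-r)$ lies in the rectangle exactly when $\max(0,s-n)\le r\le\min(m,s)$. On this interval, $\Psi(r,s-r)$ is nonpositive at the left end and nonnegative at the right end. Let $r(s)$ be the smallest $r$ in the interval with $\Psi(r,s-r)\ge0$, and let $v(s)=s-r(s)$. By continuity, $\Psi(r(s),v(s))=0$, so \eqref{eq:merge} holds.

\emph{Step 3: the solution is monotone.}
Let $s<s'$, with solutions $(r,v)$ and $(r',v')$. Suppose $r'<r$. Then $v<s-r'<v'$, so $(r',s-r')$ lies in the rectangle and $\Psi(r',s-r')\ge\Psi(r',v')=0$. This contradicts the minimality of $r$. Suppose instead that $v'<v$. Then $r<s'-v<r'$, so $(s'-v,v)$ lies in the rectangle and $\Psi(s'-v,v)\ge\Psi(r,v)=0$. This contradicts the minimality of $r'$.
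\end{proof}

\subsection{Realizing a rank path}

The next lemma is a form of the derivative formula credited in Section~\ref{sec:intro}. We prove it directly, since we need it without densities.

\begin{lemma}
\label{lem:realize}
Take any family, and let $u\in\mathcal R$ have strictly increasing coordinates. For $\lambda>0$, set
\[
q_{g,d}^\lambda=q_{g,d}+\lambda u_g^{-1}.
\]
These are the quantile functions of a family with the same QTT curves. Regularity and finiteness of means are preserved. Let $\tau\in(0,1)$ be such that each $u_g$ is differentiable at $\tau$ and each $q_{g,d}$ is continuous at $u_g(\tau)$. Then the new mixture QTT satisfies $\QTT_{\mix}^\lambda(\tau)\to\theta_u(\tau)$ as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
The first claims hold because $u_g^{-1}$ is bounded, continuous and increasing. Fix $d$ and $\varepsilon>0$. Put $c_g=q_{g,d}\{u_g(\tau)\}$ and $c=\sum_gp_g(\tau)c_g$. For large $\lambda$, define
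\[
w_g^\pm=u_g\Big(\tau+\frac{c-c_g\pm\varepsilon}{\lambda}\Big).
\]
Differentiability gives $\sum_g\omega_gw_g^\pm=\tau\pm\varepsilon/\lambda+o(1/\lambda)$. Continuity gives
\[
q_{g,d}^\lambda(w_g^\pm)=q_{g,d}(w_g^\pm)+\lambda\tau+c-c_g\pm\varepsilon=\lambda\tau+c\pm\varepsilon+o(1).
\]
For large $\lambda$ and every $g$, we therefore have
\[
F_{g,d}^\lambda(\lambda\tau+c+2\varepsilon)\ge w_g^+,\qquad F_{g,d}^\lambda(\lambda\tau+c-2\varepsilon)<w_g^-.
\]
So the mixture CDF exceeds $\tau$ at the first point and is below $\tau$ at the second. Its $\tau$-quantile is thus $\lambda\tau+c+o(1)$. Subtract the result for $d=0$ from the result for $d=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:curve}}

\paragraph{Part (i): representation.}
Number the cohorts $1,\dots,|\mathcal G|$. Let $\mu_{g,d}$ be $\omega_g$ times the law with CDF $F_{g,d}$. Then
\[
(J_{\mu_{g,1}}-J_{\mu_{g,0}})(r)=\omega_gD_g(r/\omega_g).
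\]
Let $M_{k,d}=\sum_{g\le k}\mu_{g,d}$, which has mass $\Omega_k=\sum_{g\le k}\omega_g$. We claim that there are nondecreasing functions $r_g:[0,\Omega_k]\to[0,\omega_g]$, $g\le k$, with $\sum_{g\le k}r_g(s)=s$ and
\[
(J_{M_{k,1}}-J_{M_{k,0}})(s)=\sum_{g\le k}\omega_gD_g\{r_g(s)/\omega_g\}.
\]
For $k=1$, take $r_1(s)=s$. Given the claim for $k$, apply Lemma~\ref{lem:merge} with $\mu_d=M_{k,d}$ and $\nu_d=\mu_{k+1,d}$ to obtain $r$ and $v$. The functions $r_1\circ r,\dots,r_k\circ r$ and $v$ satisfy the claim for $k+1$.

At $k=|\mathcal G|$, the left side is $\int_0^s\QTT_{\mix}$, and $u_g=r_g/\omega_g$ defines a rank path. This is \eqref{eq:integrated}. By \eqref{eq:Theta}, it is equivalent to $\QTT_{\mix}=\theta_u$ almost everywhere.

\paragraph{Part (ii): converse.}
Start from a family with finite means and curves $\delta$, chosen regular if possible. Suppose first that the coordinates of $u$ are strictly increasing. Each $q_{g,d}$ has countably many discontinuities and each $u_g$ is injective. So the conditions of Lemma~\ref{lem:realize} hold at almost every $\tau$, and $\QTT_{\mix}^\lambda\to\theta_u$ almost everywhere. By part (i), all these curves lie in the uniformly integrable set $\mathcal S(\delta)$. Vitali's theorem gives convergence in $L^1$.

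For general $u$ and $\eta\in(0,1)$, the path $u_g^\eta(\tau)=(1-\eta)u_g(\tau)+\eta\tau$ has strictly increasing coordinates. It suffices to show that $\theta_{u^\eta}\to\theta_u$ in $L^1$ as $\eta\downarrow0$. If the $\delta_g$ are continuous on $[0,1]$, this follows from bounded convergence. Such functions are dense in $L^1$, and $\delta\mapsto\theta_u$ is a contraction for every path. The convergence therefore holds for all integrable $\delta$.

\paragraph{Part (iii): closedness.}
Suppose $\theta_{u^n}\to\theta$ in $L^1$. Rank paths are uniformly Lipschitz, so a subsequence of $u^n$ converges uniformly to some $u\in\mathcal R$. Each $D_g$ is continuous, so \eqref{eq:Theta} gives $\int_0^\tau\theta=\Theta_u(\tau)$ for all $\tau$. Hence $\theta=\theta_u$. Parts (i) and (ii) now identify $\mathcal S(\delta)$ as the closure of the attainable mixture QTT curves. The curve $\QTT_{\avg}$ is determined by $\delta$.

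\paragraph{Part (iv): nonconvexity.}
Take equal weights, $\delta_1(r)=2r-1$ and $\delta_2=0$. These curves arise from a regular family with standard normal untreated outcomes. Here $\Theta_u=-\tfrac12u_1(1-u_1)$. Consider the path that completes cohort 1 before starting cohort 2, and the path that does the reverse. The average of their functions $\Theta_u$ is negative at $\tau=\tfrac14$ and $\tau=\tfrac34$, and zero at $\tau=\tfrac12$. A path producing this average would need $u_1(\tfrac14)>0$, $u_1(\tfrac34)<1$ and $u_1(\tfrac12)\in\{0,1\}$. This is impossible for nondecreasing $u_1$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:point}}

On any interval, the fall in $\delta_g$ is at most the rise in $q_{g,0}$, and the rise in $\delta_g$ is at most the rise in $q_{g,1}$. Summing over partitions gives, for $r\le r'$,
\begin{equation}
q_{g,0}(r')-q_{g,0}(r)\ge V_g^-(r,r'),\qquad q_{g,1}(r')-q_{g,1}(r)\ge V_g^+(r,r').
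\label{eq:variation}
\end{equation}
So $V_g^\pm$ are finite and continuous. Moreover, $q_{g,0}\ge\underline q_g$ and $q_{g,1}\le\overline q_g$ for every family in $\mathcal F(\delta,\mathcal T)$.

For such a family, its \emph{matched ranks} at $\tau$ are
\[
v_g^0=F_{g,0}(x),\quad v_g^1=F_{g,1}(y),\qquad\text{where }x=q_0^{\mix}(\tau),\ y=q_1^{\mix}(\tau).
\]
By regularity, $v^0,v^1\in W(\tau)$, $q_{g,0}(v_g^0)=x$ and $q_{g,1}(v_g^1)=y$. The two rank vectors have the same weighted sum. So at least one cohort has $v_g^1\le v_g^0$, and at least one has $v_g^1\ge v_g^0$.

\paragraph{Part (i): validity.}
At the matched ranks, $x\ge\max_g\underline q_g(v_g^0)$ and $y\le\min_g\overline q_g(v_g^1)$. If $v_g^1\le v_g^0$, then \eqref{eq:variation} gives
\[
y-x=\delta_g(v_g^1)-\{q_{g,0}(v_g^0)-q_{g,0}(v_g^1)\}\le\delta_g(v_g^1)-V_g^-(v_g^1,v_g^0).
\]
Hence $\QTT_{\mix}(\tau)=y-x\le\Lambda(v^0,v^1)\le\overline\theta(\tau)$.

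\paragraph{Part (i): sharpness.}
Now let $v^0,v^1\in W(\tau)$ be arbitrary, and take a real number $c<\Lambda(v^0,v^1)$. We construct a family in $\mathcal F(\delta,\mathcal T)$ with $\QTT_{\mix}(\tau)>c$. Choose real $x$ and $y$ with
\[
y-x=c,\qquad x>\max_g\underline q_g(v_g^0),\qquad y<\min_g\overline q_g(v_g^1).
\]

Fix a cohort and drop the subscript $g$. Let $A(r)=V^-(\tau,r)$ for $r\ge\tau$ and $A(r)=-V^-(r,\tau)$ for $r<\tau$. Put $B=A+\delta$ and $S=q_0-A$, where $q_0,q_1$ come from a fixed member of the class. Then $q_0=A+S$ and $q_1=B+S$. All three functions $A,B,S$ are continuous and nondecreasing: the increments of $B$ are $V^+$, and $S$ is nondecreasing by \eqref{eq:variation}. Define
\[
\underline S(r)=\max_{s\in\mathcal T,\,s\le r}S(s),\qquad\overline S(r)=\min_{s\in\mathcal T,\,s\ge r}S(s).
\]
Then $\underline q=A+\underline S$ and $\overline q=B+\overline S$. Put $a=x-A(v^0)$ and $b=y-B(v^1)$, so that $a>\underline S(v^0)$ and $b<\overline S(v^1)$.

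Choose real numbers $z^0<a$ and $z^1>b$ as follows.
\begin{itemize}
\item If $v^0<v^1$, take any such pair with $z^0\le z^1$.
\item If $v^1\le v^0$, then $c<\delta(v^1)-V^-(v^1,v^0)=B(v^1)-A(v^0)$, which says that $b<a$. Take $z^0=z^1\in(b,a)$.
\end{itemize}
Set $S^\dagger=S$ on $\mathcal T$. For $d\in\{0,1\}$, let $S^\dagger(v^d)$ be the point of $[\underline S(v^d),\overline S(v^d)]$ nearest to $z^d$. This nearest point is nondecreasing in $v^d$ and in $z^d$, and it equals $S(v^d)$ if $v^d\in\mathcal T$. So $S^\dagger$ is well defined and nondecreasing on $\mathcal T\cup\{v^0,v^1\}$. Extend it to $(0,1)$ by linear interpolation, and by constants at the two ends. Then
\[
S^\dagger(v^0)\le\max\{z^0,\underline S(v^0)\}<a,\qquad S^\dagger(v^1)\ge\min\{z^1,\overline S(v^1)\}>b.
\]

For $\varepsilon\in(0,1)$, define
\[
q_0^\varepsilon=(1-\varepsilon)(A+S^\dagger)+\varepsilon q_0,\qquad
q_1^\varepsilon=(1-\varepsilon)(B+S^\dagger)+\varepsilon q_1.
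\]
These functions are continuous, strictly increasing and onto $\R$. Their difference is $\delta$, and they agree with $q_0,q_1$ on $\mathcal T$. For small $\varepsilon$, we have $q_0^\varepsilon(v^0)<x$ and $q_1^\varepsilon(v^1)>y$.

Doing this in every cohort gives a family in $\mathcal F(\delta,\mathcal T)$ with $F_{g,0}(x)>v_g^0$ and $F_{g,1}(y)<v_g^1$ for all $g$. Its mixture quantiles satisfy $q_0^{\mix}(\tau)<x$ and $q_1^{\mix}(\tau)>y$. Thus $\QTT_{\mix}(\tau)>c$, and the supremum is $\overline\theta(\tau)$. Exchanging the states changes the sign of $\QTT_{\mix}$ and gives the infimum.

\paragraph{Part (i): intermediate values.}
Take convex combinations of the quantile functions of two families in $\mathcal F(\delta,\mathcal T)$. The resulting families stay in the class. Their quantile functions are strictly increasing and pointwise continuous in the combination parameter, so their CDFs are pointwise continuous in it too. The mixture CDFs are strictly increasing, so the mixture quantiles are also continuous in the parameter. The attainable values therefore form an interval.

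\paragraph{Part (ii): reduction to one rank vector.}
We first show that $\QTT_{\mix}(\tau)\le\sup\Lambda^\star$ for each family in the class. Let $x,y,v^0,v^1$ be its mixture quantiles and matched ranks. Define $w$ as follows.
\begin{itemize}
\item If $v_g^0<v_g^1$, let $w_g$ be the point of $[v_g^0,v_g^1]$ nearest to $\tau$.
\item If $v_g^1\le v_g^0$, let $w_g=(1-\eta)v_g^0+\eta v_g^1$, with a common $\eta\in[0,1]$.
\end{itemize}
At $\eta=0$ we have $w\ge v^0$, and at $\eta=1$ we have $w\le v^1$. So some $\eta$ gives $w\in W(\tau)$.

In both cases, $w_g>\tau$ implies $w_g\le v_g^0$, and hence $\underline q_g(w_g)\le q_{g,0}(w_g)\le x$. Likewise, $w_g<\tau$ implies $w_g\ge v_g^1$, and hence $\overline q_g(w_g)\ge y$. For a cohort $h$ with $v_h^1\le v_h^0$, we have $w_h\in[v_h^1,v_h^0]$, so
\[
\delta_h(w_h)=q_{h,1}(w_h)-q_{h,0}(w_h)\ge y-x.
\]
Thus $y-x\le\Lambda^\star(w)$. By part (i), $\overline\theta(\tau)\le\sup\Lambda^\star$.

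For the reverse inequality, take $w\in W(\tau)$ and let $h$ maximize $\delta_g(w_g)$. For small $\varepsilon>0$, define $v^0,v^1\in W(\tau)$ by
\[
v_h^0=w_h+\frac\varepsilon{\omega_h},\quad v_h^1=w_h-\frac\varepsilon{\omega_h},\qquad
v_g^0=w_g-\frac\varepsilon{1-\omega_h},\quad v_g^1=w_g+\frac\varepsilon{1-\omega_h}\quad(g\ne h).
\]
Only cohort $h$ has $v_g^1\le v_g^0$. So the second entry of $\Lambda$ tends to $\delta_h(w_h)$ as $\varepsilon\downarrow0$.

Suppose $w_h\ne\tau$. For small $\varepsilon$, the value $\overline q_g(v_g^1)$ is finite exactly when $w_g<\tau$, and $\underline q_g(v_g^0)$ is finite exactly when $w_g>\tau$. By continuity, $\Lambda(v^0,v^1)\to\Lambda^\star(w)$.

Suppose $w_h=\tau$. Then $\Lambda^\star(w)\le\delta_h(\tau)$. Apply the same perturbation, with the same $h$, to the vector $(\tau,\dots,\tau)$. Only cohort $h$ contributes finite terms, and $\Lambda(v^0,v^1)\to\delta_h(\tau)$. In either case, $\overline\theta(\tau)\ge\Lambda^\star(w)$.

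\paragraph{Part (ii): comparison with \eqref{eq:hounyo}.}
A vector $w\in W(\tau)$ either equals $(\tau,\dots,\tau)$ or has coordinates on both sides of $\tau$. In the first case use the first entry of \eqref{eq:lambdastar}, and in the second case use the second entry. Either way,
\[
\Lambda^\star(w)\le\max_gq_{g,1}(\tau)-\min_gq_{g,0}(\tau)=\QTT_{\avg}(\tau)+R_1(\tau)+L_0(\tau).
\]
Together with the same bound for exchanged states, this proves the containment. By \citet[Proposition~1(ii)]{hounyo2026}, each endpoint of \eqref{eq:hounyo} is approached by Gaussian families with the given $\tau$-quantiles. Each such family lies in $\mathcal F(\delta,\{\tau\})$ for its own curves $\delta$. Every interval \eqref{eq:newinterval} contains zero, because $\Lambda^\star(\tau,\dots,\tau)=\max_g\delta_g(\tau)\ge\QTT_{\avg}(\tau)$, and symmetrically for $\underline\theta$. So their union is an interval with closure \eqref{eq:hounyo}.

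\paragraph{Part (iii): joint region.}
For any family in the class, let $w^j$ be the matched ranks $v^0$ at $\tau_j$. They are strictly increasing in $j$. At a given $\tau_j$,
\[
\delta_g(v_g^0)-(y-x)=q_{g,1}(v_g^0)-q_{g,1}(v_g^1).
\]
This is nonnegative for some cohort and nonpositive for some cohort. So $(\QTT_{\mix}(\tau_j))_j$ lies in \eqref{eq:joint}.

Conversely, take vectors $w^j$ as in \eqref{eq:joint} and strictly positive probability vectors $p^j$. On small neighborhoods of the points $\tau_j$, set
\[
u_g(\tau)=w_g^j+p_g^j(\tau-\tau_j)/\omega_g.
\]
Join these pieces linearly to each other and to $u_g(0)=0$ and $u_g(1)=1$. If the neighborhoods are small enough, $u$ is a rank path with strictly increasing coordinates. Lemma~\ref{lem:realize} gives regular families with curves $\delta$ such that
\[
\QTT_{\mix}^\lambda(\tau_j)\to\sum_gp_g^j\delta_g(w_g^j)\qquad\text{for every }j.
\]
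As the $p^j$ vary, these limits are dense in the corresponding box of \eqref{eq:joint}. The formulas for $k=1$ follow because the projection of $W(\tau)$ on coordinate $g$ is $I_g(\tau)$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:functionals}}

The functionals in parts (i) and (ii) are continuous on $L^1$. By \eqref{eq:Theta}, their values at $\theta_u$ are continuous in $u$ on the convex set $\mathcal R$, which is compact in the sup norm. Their ranges over $\mathcal S(\delta)$ are therefore compact intervals. By Proposition~\ref{prop:curve}, these ranges are the sharp sets.

\paragraph{Part (i): quantile windows.}
Use \eqref{eq:Theta} with $w=u(a)$ and $w'=u(b)$. Every admissible pair occurs, since the broken line through $(0,\dots,0)$, $w$, $w'$ and $(1,\dots,1)$, parametrized by the weighted sum of its coordinates, is a rank path.

\paragraph{Part (ii): Gini's mean difference.}
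Integration by parts gives
\[
2\int_0^1(2\tau-1)\theta_u=2\Theta_u(1)-4\int_0^1\Theta_u,
\]
and $\Theta_u(1)=\sum_g\omega_gD_g(1)=\E\hat Z$ for every path. Let $h_g=\hat D_g-D_g\ge0$, and let $Q$ be the quantile function of $\hat Z$. The event $\{U\le u_G(\tau)\}$ has probability $\tau$, so
\begin{equation}
\sum_g\omega_g\hat D_g\{u_g(\tau)\}=\E\big[\hat Z\,1\{U\le u_G(\tau)\}\big]\le\int_{1-\tau}^1Q.
\label{eq:gini1}
\end{equation}
Since $\omega_gu_g'\le1$, we also have
\begin{equation}
\int_0^1h_g\{u_g(\tau)\}\,d\tau\ge\omega_g\int_0^1h_g(u_g)u_g'=\omega_g\int_0^1h_g.
\label{eq:gini2}
\end{equation}
The right side of \eqref{eq:gini1} integrates over $\tau$ to $\int_0^1sQ(s)\,ds=\E\hat Z/2+\GMD(\hat Z)/4$. Hence
\[
\int_0^1\Theta_u\le\frac{\E\hat Z}2+\frac{\GMD(\hat Z)}4-\sum_g\omega_g^2\int_0^1h_g,
\]
which is the lower bound in \eqref{eq:gini}.

One path attains \eqref{eq:gini1} and \eqref{eq:gini2} together. The slope $\hat D_g'$ is nonincreasing. Let $a_g(c)$ and $b_g(c)$ be the Lebesgue measures of $\{\hat D_g'>c\}$ and $\{\hat D_g'\ge c\}$. For $\tau\in(0,1)$ and $c=Q(1-\tau)$,
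\[
\sum_g\omega_ga_g(c)\le\tau\le\sum_g\omega_gb_g(c).
\]
Define $u(\tau)$ by starting at $(a_g(c))_g$ and raising the coordinates to $b_g(c)$, one at a time in a fixed order, until the weighted sum equals $\tau$. Since $b_g(c)\le a_g(c')$ for $c'<c$, this defines a rank path.

Up to null sets, the event $\{U\le u_G(\tau)\}$ lies between $\{\hat Z>c\}$ and $\{\hat Z\ge c\}$. This gives equality in \eqref{eq:gini1}. On each component of the open set $\{h_g>0\}$, the majorant $\hat D_g$ is affine with some slope $c$. That component lies in $(a_g(c),b_g(c))$, so it is traversed while the other coordinates are at rest. Thus $\omega_gu_g'=1$ wherever $h_g(u_g)>0$, which gives equality in \eqref{eq:gini2}.

The upper bound follows by replacing $\delta$ with $-\delta$. If $\delta_g$ is nondecreasing, then $D_g$ is convex and $\hat D_g(r)=r\,\ATT_g$. In that case $4\int h_g=2\ATT_g-4\int D_g=\Gamma_g$ and $\hat Z=\ATT_G$, which gives the stated lower endpoint.

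\paragraph{Part (iii): forced agreement.}
If all $\delta_g$ equal one constant, so does every $\theta_u$, and the gap vanishes. Conversely, suppose that the gap always vanishes. By Proposition~\ref{prop:curve}, $\mathcal S(\delta)=\{\QTT_{\avg}\}$. Every $w\in[0,1]^{\mathcal G}$ lies on a rank path. So, by \eqref{eq:Theta}, the sum $\sum_g\omega_gD_g(w_g)$ depends on $w$ only through $\sum_g\omega_gw_g$.

Fix $g\ne h$ and points $r,r'\in(0,1)$ at which $D_g'(r)=\delta_g(r)$ and $D_h'(r')=\delta_h(r')$. Set $w_g=r+\varepsilon/\omega_g$ and $w_h=r'-\varepsilon/\omega_h$, and hold the other coordinates fixed. Differentiating at $\varepsilon=0$ gives $\delta_g(r)=\delta_h(r')$. This holds for almost every $r$ and almost every $r'$, so all the curves equal one constant almost everywhere. \hfill$\square$

\end{document}
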